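# Local Information and Policy Translation in Multiclass Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this paper is the control of a queueing network in which each station sees only part of the state. Stations have memory, a common clock and a common random seed. The model has bounded i.i.d. increments, linear cost, load $\rho<1$, and any number of bottlenecks.

The main result is for strongly connected scheduling networks whose bottlenecks have homogeneous service variability and serve at least two classes each. Stations that watch only their own buffers, and exchange no messages, can come within $O(\log\frac1{1-\rho})$ of the optimal centralized cost. Information is carried by the order in which classes are served.

For every scheduling network, local information is as good, to first order in heavy traffic, as complete knowledge of all upstream stations. The same holds for strongly connected networks with dynamic routing.

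If each station may instead broadcast one bit every $\tau\le(1-\rho)^{-2}$ slots, then the worst-case loss is of order $\sqrt\tau$, up to a factor $\log\frac1{1-\rho}$.

## 1 Introduction

This paper addresses the value of information in the regulation of multiclass networks. A policy obtained from a workload relaxation compares the workloads of distant resources, and it protects safety-stocks at stations other than the one making the decision. Henderson, Meyn and Tadić [8] develop such policies under centralized information, and they close by asking what can be done when information is distributed.

Consider their running example, the two-station Kumar-Seidman-Rybko-Stolyar (KSRS) network. Station 1 should feed Station 2 when the latter is near starvation, which is an event that Station 1 cannot see. The optimal cost is of order $(1-\rho)^{-1}$, and one might expect local control to lose a fixed fraction of it. We show that under the variability assumption used for the workload relaxation in [8] the loss is at most logarithmic. This is the order of the safety-stocks used there with full information.

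Policies known to be asymptotically optimal for linear cost generally use central information [3, 4], as do recent methods for several bottlenecks [2]. Logarithmic regret is established in [15, 16] for a single bottleneck, using the global workload. The MaxWeight and maximum pressure policies [20, 19, 5] need only neighboring buffers, but their heavy-traffic optimality is proved for a single pooled bottleneck and special cost functions. Sparse communication has been studied for load balancing [6, 14]. In particular, Mendelson and Kuang [14] obtain state error $x$ from messages at frequency $O(x^{-2})$.

Two ideas used here are old. The first is that an action can serve as a message [21], and that a queue is a communication channel [1]. Ouyang and Teneketzis [17] use such signalling to match centralized performance in a routing problem with two queues. The second is to track a simulated system, as in [18]. Liu and Modiano [12] track arbitrary scheduling policies in wireless networks with delayed observations. We also borrow the discrete-review structure of [7, 13].

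The difficulty in heavy traffic is that a bottleneck cannot afford to signal by pausing, since the loss of a fraction $\nu$ of its capacity costs about $\nu(1-\rho)^{-2}$. A multiclass station can signal without pausing, by permuting the classes it serves. However, an optimal policy may serve one class for a long time. We therefore replace it by a policy that serves every class in every short review period, at logarithmic extra cost. Nothing needs to be known about the form of the optimal policy.

The results translate a centralized policy into a local one. They do not compute the centralized policy, and the translations are designed for proof rather than for ease of implementation.

Section 2 gives the model and the results, and Section 3 develops the common tools. The logarithmic bound is proved in Section 4, the bounds for general networks in Section 5, and the lower bounds in Section 6. Section 7 lists open questions.

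## 2 Network models & distributed control

### 2.1 The stochastic model

We use a lattice version of the 2-parameter model of [8]. There are $\ell$ buffers and finitely many activities. Each activity belongs to one station and draws from one *source* buffer. The constituency matrix is denoted $C$.

> **The Network Model**
> $$Q(k+1)=Q(k)+B(k+1)U(k)+A(k+1),\qquad Q(0)=0. \tag{1}$$
> The allocation $U(k)$ lies in the set $\mathsf U$ of binary vectors with $Cu\le\mathbf 1$. A policy must keep $Q(k)\ge0$ almost surely.

The following assumptions hold throughout.

**A1** The columns $B_j(k)$ and the entries $A_i(k)\ge0$ are integer-valued, mutually independent, and i.i.d. in $k$. If $i$ is the source of $j$ then $B_{ij}(k)$ is nonpositive and not identically zero. Otherwise $B_{ij}(k)\ge0$. For some integer $b$ we have $A_i(k)+\sum_j|B_{ij}(k)|\le b$.

**A2** The law of $B(k)$ is fixed, with mean $B$, and $B\zeta^0\le-\mathbf 1$ for some $\zeta^0\ge0$. The arrivals have mean $\alpha=\rho\alpha^*$, where
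$$\min\{\max_s(C\zeta)_s:\ \zeta\ge0,\ B\zeta+\alpha^*\le0\}=1 .$$

**A3** Each buffer can be reached from a buffer with $\alpha_i^*>0$ through a chain of activities, each of which feeds the next buffer with positive probability.

Write $\delta=1-\rho$ and $L=\log(1/\delta)$. We always take $\delta$ sufficiently small. The letter $K$ denotes a finite constant, independent of $\delta$, whose value may change from line to line. The norm $|\cdot|$ is Euclidean. For a process $f$ put
$$\operatorname{avg}f=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathsf E f(k).$$
The cost of a policy is $\operatorname{avg}\langle c,Q\rangle$, for a fixed vector $c$ with positive entries.

In a *scheduling network* each buffer is the source of exactly one activity, which is given the same index. Then $-B$ is a nonsingular M-matrix by A2, so that $-B^{-1}\ge0$. By A3, the vector $\zeta^*=-B^{-1}\alpha^*$ has positive entries. The workload vectors $\xi^s$ are the rows of $-CB^{-1}$. Station $s$ is a *bottleneck* if $(C\zeta^*)_s=1$.

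The next assumption is used only in Theorem 2.1.

**A4** (Homogeneity) Let $s$ be a bottleneck. For activities $j$ at $s$, the variables $-\langle\xi^s,B_j(k)\rangle$ are nonnegative and have a common law. For all other activities they vanish almost surely.

Suppose that routes are fixed, and that activity $j$ moves $S_j(k)$ jobs with mean $\mu_j$. Then A4 says that $S_j(k)/\mu_j$ has the same law for all classes at a bottleneck. This covers networks of Kelly type. It also covers the KSRS model with the two-point distributions of [8], integer batches, and equal coefficients of variation at each station.

### 2.2 Information patterns

Station $s$ observes a set $O_s$ of buffers, which contains the sources of its activities. For $i\in O_s$ it sees the past values of each term $A_i(k)$ and $B_{ij}(k)U_j(k-1)$. It also sees its own actions and their outcomes. In the KSRS model with minimal $O_s$, this amounts to the station's own buffer levels and service completions.

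All stations know the model and the time. They share a random *seed* that is independent of $(A,B)$.

There is a *link* $s\to s'$ if some activity of $s$ changes a buffer in $O_{s'}$ with positive probability. For minimal $O_s$ in a scheduling network, the links are the paths taken by jobs. The *ancestors* of $s$ are $s$ itself and all stations from which it can be reached along links. The network is *strongly connected* if each station is an ancestor of every other.

We compare the infimal costs over four classes of policies:

- $\eta^*$: each station may use the observations of all stations.
- $\eta^{\rm up}$: each station may use the observations of its ancestors.
- $\eta^{\rm loc}$: each station may use only its own observations.
- $\eta^\tau$: as for $\eta^{\rm loc}$, but each station also broadcasts one bit at times $\tau,2\tau,\dots$

Thus $\eta^*\le\eta^{\rm up}\le\eta^{\rm loc}$, and $\eta^{\rm up}=\eta^*$ in a strongly connected network.

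### 2.3 The price of local information

**Theorem 2.1** *Consider a strongly connected scheduling network that satisfies A1–A4, and in which each bottleneck serves at least two buffers. Then*
$$\eta^{\rm loc}\le\eta^*+K\log\frac1{1-\rho}.$$

Without A4 and the two-buffer condition, the loss is still negligible on the heavy-traffic scale $1/\delta$.

**Theorem 2.2** *Suppose that A1–A3 hold, and that the network is either a scheduling network or strongly connected. Then*
$$\eta^{\rm loc}\le\eta^{\rm up}+K(L/\delta)^{2/3}.$$

To first order, an arbitrary pattern of observations may therefore be replaced by one in which each station knows whatever is known to those that can influence it. Such a pattern is partially nested in the sense of [9].

Suppose, for example, that each station observes exactly the buffers that it serves or feeds, as under MaxWeight. The links are then symmetric. Hence $\delta(\eta^{\rm loc}-\eta^*)\to0$ in every connected network, with or without dynamic routing.

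**Theorem 2.3** *Under A1–A3, for $1\le\tau\le\delta^{-2}$ and with $K$ independent of $\tau$,*
$$\eta^\tau\le\eta^*+K\min\{\tau\log(2\tau),\ L\sqrt\tau\}.$$

In particular, any fixed positive bit rate gives a loss that is bounded as $\rho\uparrow1$.

**Theorem 2.4** *There are two-station scheduling networks satisfying A1–A4 with the following properties.*

(i) *One is strongly connected, has a bottleneck with a single buffer, and satisfies $\eta^{\rm loc}-\eta^*\ge\delta^{-2/3}/K$.*

(ii) *The other is a tandem line, and satisfies $\eta^{\rm loc}-\eta^*\ge\delta^{-1}/K$ and $\eta^\tau-\eta^*\ge\min(\sqrt\tau,\delta^{-1})/K-K$.*

So the two-buffer condition in Theorem 2.1 cannot be dropped, and $\eta^{\rm up}$ cannot be replaced by $\eta^*$ in Theorem 2.2. The exponents $2/3$ and $1/2$ are both sharp.

## 3 Virtual networks and signalling

### 3.1 Preliminary bounds

By A2 there is a $\zeta$ in the convex hull of $\mathsf U$ with $B\zeta+\alpha\le-\epsilon_0\delta\mathbf 1$, for a constant $\epsilon_0>0$. Hence
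$$\min_{u\in\mathsf U}\langle v,Bu+\alpha\rangle\le-\epsilon_0\delta|v|,\qquad v\ge0. \tag{2}$$
In a scheduling network we reduce $\epsilon_0$ so that $\epsilon_0|\xi^s|\le1$ for all $s$.

**Lemma 3.1** *We have $\eta^*\le K/\delta$. In a scheduling network, $\eta^{\rm loc}\le K/\delta$.*

*Proof.* Choose $u$ to minimize $\langle Q,Bu\rangle$, and omit any activity whose source holds fewer than $b$ jobs. Each omission raises this inner product by at most $b^2$. By (2) the drift of $|Q|^2$ is at most $-2\epsilon_0\delta|Q|+K$, which gives the first claim.

For the second, let each station select activity $j$ with probability $\zeta_j^*$, and perform it if $Q_j\ge b$. Put $\omega_j=(-B^{-1}Q)_j/\zeta_j^0$. When $Q_j\ge b$ the drift of $\omega_j$ is at most $-\gamma$, where $\gamma=\delta/K$. When $Q_j<b$, the inequality $B\zeta^0\le-\mathbf 1$ gives $\omega_j\le\lambda\|\omega\|_\infty+K$ for a constant $\lambda<1$.

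Let $k'\le k$ be the last time at which $Q_j<b$. Then
$$\omega_j(k)\le\lambda\|\omega(k')\|_\infty+K+M_j(k)-M_j(k')-\gamma(k-k'),$$
where $M_j$ is a martingale with bounded increments. So $Z=\max_{k\le T}[\|\omega(k)\|_\infty-\gamma(T-k)]$ satisfies
$$(1-\lambda)Z\le K+\max_{j,\ k'\le k\le T}\big[M_j(k)-M_j(k')-(1-\lambda)\gamma(T-k')\big].$$
Split the range of $T-k'$ into intervals of length $\delta^{-2}$, and apply the maximal form of Azuma's inequality to each. This gives $\mathsf E\|\omega(T)\|_\infty\le\mathsf EZ\le K/\delta$. ∎

Rare failures are measured as follows. For indicator variables $w_n$ and $\gamma\in(0,\frac12]$, put
$$H_n=\max_{0\le n'\le n}\sum_{l=n'+1}^n(w_l-\gamma),\qquad\text{so that}\quad H_n=(H_{n-1}+w_n-\gamma)^+ .$$
Suppose that $\mathsf P(w_n=1\mid w_1,\dots,w_{n-1})\le2\delta^8$ and $\gamma\ge\delta^2/K$. We may dominate the $w_n$ by i.i.d. indicators $w$. Kingman's bound [11], namely $\mathsf EH_n\le\operatorname{Var}(w)/(2(\gamma-\mathsf Ew))$, then gives
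$$\mathsf EH_n\le K\delta^6. \tag{3}$$

### 3.2 A virtual network with surplus arrivals

The stations will simulate a network that receives slightly more work than the real one. The extra service that this induces repairs the errors of translation.

Let $(X,U)$ be a copy of (1) under a given policy, with primitives $(\widetilde A,\widetilde B)$. We allow $X(0)\ge0$ to be random with finite mean. The surplus is kept in a second process $Y$, and $U$ is modified to an allocation $V(k)\in\mathsf U$ that drains it.

> **The Virtual Network** For a given $\nu>0$, set $Y(0)=0$ and
> $$Y(k+1)=\big[Y(k)+\widetilde B(k+1)(V(k)-U(k))\big]^++\nu\mathbf 1,\qquad \widetilde Q=X+Y.$$
> *Rule S (scheduling networks).* Each station that is idle under $U(k)$ serves its first buffer with $Y_i(k)\ge K_1$, if there is one. Otherwise $V(k)$ agrees with $U(k)$.
>
> *Rule G (general networks).* Let $g_y(u)=\langle y,Bu\rangle-\min_{u'\in\mathsf U}\langle y,Bu'\rangle$. If $|Y(k)|\ge K_1$ and $g_{Y(k)}(U(k))\ge\theta_0|Y(k)|$, then $V(k)$ minimizes $g_{Y(k)}$. Otherwise $V(k)=U(k)$.

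Under either rule $\widetilde Q\ge0$, and
$$\widetilde Q(k+1)\ge\widetilde Q(k)+\widetilde B(k+1)V(k)+\widetilde A(k+1)+\nu\mathbf 1. \tag{4}$$
We take $K_1\ge b$, so that equality holds under Rule S.

**Proposition 3.2** *Suppose that $\operatorname{avg}|X|\le K/\delta$. For suitable constants $\theta_0,K_1$, and for $\nu/\delta$ below a suitable positive constant, either rule gives*
$$\operatorname{avg}|Y|\le K(1+\nu/\delta^2).$$

*Proof.* Write $y_k=|Y(k)|$. Let $\chi_k$ indicate an *intervention*, meaning that $V(k)\ne U(k)$.

*Interventions are useful.* Under Rule S let $\Phi(y)=\sum_s\langle\xi^s,y\rangle$, which each added activity reduces by one in mean. Under Rule G let $\Phi(y)=|y|$. In both cases $\Phi$ is comparable to the norm on the orthant. For large $K_1$ the drift of $\Phi(Y)^2$ is at most $-\chi_ky_k/K+K\nu(y_k+1)$. Hence
$$\mathsf E\Big[y_T^2+\sum_{k<T}\chi_ky_k\Big]\le K\nu\sum_{k<T}(\mathsf Ey_k+1). \tag{5}$$

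*Certain actions must occur.* Call $\mathsf O\subset\mathsf U$ *unavoidable* if some unit vector $v\ge0$ satisfies $\langle v,Bu+\alpha\rangle\le-\epsilon_0\delta$ for all $u\notin\mathsf O$. With $K_2\ge\epsilon_0+\max_u|Bu+\alpha|$, define
$$\Gamma(t)=\max_{\mathsf O\text{ unavoidable}}\ \sup_{n\ge0}\Big[\tfrac12\epsilon_0\delta n-K_2\,\#\{t\le k<t+n:U(k)\in\mathsf O\}\Big].$$
Since $\langle v,X(t+n)\rangle\ge0$, the bracket is at most $|X(t)|+M_n-\frac12\epsilon_0\delta n$, for a martingale $M$ with bounded increments and $M_0=0$. The exponential supermartingale bound gives $\mathsf E\Gamma(t)\le\mathsf E|X(t)|+K/\delta$.

*These actions trigger interventions.* We claim that there is a constant $\theta\in(0,\frac12]$ with the following property. For each sufficiently large $y\ge0$ there is an unavoidable set $\mathsf O(y)$ such that
$$|Y(k)-y|\le\theta|y|\ \text{ and }\ U(k)\in\mathsf O(y)\quad\Longrightarrow\quad\chi_k=1. \tag{6}$$

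Under Rule S, let $s$ be the station holding the largest coordinate of $y$, and let $\mathsf O(y)$ consist of the actions that idle $s$. This set is unavoidable, with $v=\xi^s/|\xi^s|$, and (6) holds with $\theta=1/(2\sqrt\ell)$.

Under Rule G, define $f(\mathsf S)=\min_{v\ge0,|v|=1}\max_{u\in\mathsf S}g_v(u)$ for nonempty $\mathsf S\subset\mathsf U$. Choose $2\theta_0$ below all of the finitely many positive values of $f$. The set $\mathsf S=\{u:g_y(u)<2\theta_0|y|\}$ then has $f(\mathsf S)=0$. By (2) its complement $\mathsf O(y)$ is unavoidable. Since $g_y(u)$ is Lipschitz in $y$, (6) holds for small $\theta$.

*Counting.* We have $|Y(k+1)-Y(k)|\le K_3(\chi_k+\nu)$. Put $\epsilon=\theta/(4K_3)$, and let $a\in(0,\epsilon]$ be chosen below. Consider the times $t<T$ at which $y_t$ exceeds both $2/a$ and the threshold for (6), and put $n_t=\lceil ay_t/\nu\rceil$.

After such a time, $Y$ stays within $\theta y_t$ of $Y(t)$ as long as at most $n_t$ slots and at most $\lceil\epsilon y_t\rceil$ interventions have passed. There are three cases.

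(a) At least $\lceil\epsilon y_t\rceil$ interventions occur in $[t,\min(t+n_t,T))$. Charge $1/\epsilon$ to each of the first $\lceil\epsilon y_t\rceil$. An intervention at $k$ is charged only by times with $y_t\le2y_k$ and $k-t\le2ay_k/\nu$. The sum of $y_t$ over this case is therefore at most $3a(\epsilon\nu)^{-1}\sum_{k<T}\chi_ky_k$.

(b) Fewer occur, and $t+n_t>T$. Then $y_t\le2y_T$ and $T-t\le2ay_T/\nu$. The sum over this case is at most $4ay_T^2/\nu$.

(c) Fewer occur, and $t+n_t\le T$. By (6), $\Gamma(t)\ge\epsilon_0\delta ay_t/(2\nu)-K_2\epsilon y_t$. For small $\nu/\delta$ this gives $y_t\le4\nu\Gamma(t)/(\epsilon_0a\delta)$.

By (5) we can choose $a$ so that (a) and (b) contribute at most $\frac12\sum_{k<T}(\mathsf Ey_k+1)$ in expectation. It follows that $\operatorname{avg}|Y|\le K+K(\nu/\delta)\operatorname{avg}\Gamma$. ∎

### 3.3 Plans and records

A *plan* names at most one activity for each station in each slot. The *record* of a planned activity is its outcome if it is performed. Otherwise the record is a *substitute*, an independent copy of the outcome taken from the seed. In both cases it is a fresh draw from the law of $B_j(1)$.

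Let $R(t)$ be the sum of all records and arrivals before time $t$, except that certain slots may be left out. A slot is *regular* if it is not left out, no unplanned activity is performed, and a planned activity is skipped only when its source holds fewer than $b'$ jobs. The constant $b'\ge b$ is fixed in Section 3.4.

**Lemma 3.3** *For each buffer $i$,*
$$Q_i(t)\le K+\max_{t'\le t}\big[R_i(t)-R_i(t')+2b\,\#\{\text{irregular slots in }[t',t)\}\big].$$

*Proof.* In a regular slot with $Q_i\ge b'$, each skipped activity has a source other than $i$, so its record has a nonnegative $i$th entry. The increment of $Q_i$ is then at most that of $R_i$. In any slot the two increments differ by at most $2b$. Take $t'$ to be the last time up to $t$ at which $Q_i<b'$. ∎

### 3.4 Signalling through the flow of jobs

Time is divided into *rounds*, each of which opens with a signalling segment of $\sigma$ slots. Each station describes round $n$ in a *packet* of $\beta\le KL$ bits. We assume that it can form this packet once round $n$ is over and it holds packets $1,\dots,n-1$ of its ancestors.

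Round $n$ is *late* if, at the end of its signalling segment, some station lacks one of packets $1,\dots,n-1$ of an ancestor.

**Proposition 3.4** *There is a local protocol with $1\le\sigma\le KL$ and the following properties.*

(i) *There are indicators $w_n$, each equal to one with conditional probability at most $\delta^8$ given the history before round $n$, such that for all $\gamma\in(0,\frac12]$ and $n'\le n$,*
$$\#\{\text{late rounds in }(n',n]\}\le2\gamma(n-n')+2H_n. \tag{7}$$

(ii) *In a scheduling network with at least two buffers at each bottleneck, the signalling slots can be made regular for a plan that never idles a bottleneck. The number of these slots planned for each activity is fixed in advance.*

*Proof.* Consider a link $s\to s'$ due to activity $j$. By A3 there is a simple chain of buffers $i_0,\dots,i_r$, joined by activities $j_1,\dots,j_r$, from a buffer with exogenous arrivals to the source of $j$. Put $n_r=b$ and $n_{q-1}=bn_q$.

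A *frame* for this link begins with $n_0$ slots of waiting. Next, for $q=1,\dots,r$ in turn, activity $j_q$ is planned for $n_q$ slots. The frame ends with three slots, in exactly one of which $s$ plans $j$. The position of this slot encodes 0, 1 or a blank. Each of these activities is performed if its source holds at least $b$ jobs, and all other stations idle.

With probability bounded away from zero, whatever the past, each slot of stage $q$ brings a job to $i_q$, and $j$ then changes a buffer in $O_{s'}$. We say that the frame *works* if this last change occurs. In that case $s'$ reads the symbol without error. Both stations know whether the frame worked.

For (ii), a bottleneck that would idle plans a fixed filler activity instead. The sender uses a filler other than $j$ in the last three slots. Fillers are performed only if their source holds at least $b'$ jobs, where $b'\ge n_0+b$ for all chains. They cannot bring a buffer below $n_0$, so the lower bound on the probability of working still holds.

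For each station $o$, fix a tree of links that reaches every station having $o$ as an ancestor. The packets of $o$ form a stream of bits. In a frame assigned to an edge of this tree, the sender offers the first bit of the stream not yet delivered on that edge, or a blank if it does not hold that bit.

A *sweep* gives $F$ consecutive frames to each edge of each tree. A *session* has as many sweeps as there are stations, and a signalling segment consists of two sessions. Set $w_n=0$ if at least $\beta$ frames work in every group of $F$ in round $n$, and $w_n=1$ otherwise. By Azuma's inequality, a suitable $F\le KL$ gives the probability bound.

Suppose that every station holds the first $g$ packets of its ancestors, and that round $g+1$ is over. Then every station can form packet $g+1$, and a session in which all groups succeed delivers these packets everywhere. The number of rounds in arrears is therefore bounded by the solution of
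$$a_n=(a_{n-1}+2w_n-1)^+,\qquad a_0=0,$$
and round $n$ is late only if $a_n>0$.

The number of late rounds in $(n',n]$ is thus at most $a_{n'}+2\sum_{n'<l\le n}w_l$. Moreover, $a_{n'}\le2\sum_{n''<l\le n'}(w_l-\gamma)$ for some $n''\le n'$. This gives (7). ∎

After the signalling segment, a station that knows its plan performs each planned activity whose source holds at least $b'$ jobs. A station that does not know its plan idles, and fills in substitutes when it learns the plan. Outside the signalling segments, irregular slots occur only in late rounds.

## 4 Translation of a workload process

This section proves Theorem 2.1. Rounds have $m$ slots, including the signalling segment of Proposition 3.4 (ii), and no slot is left out of $R$. We take $m=\lceil K_4L\rceil$ for a large constant $K_4$.

Let $\Xi$ be the matrix whose rows are the workload vectors of the $n_b$ bottlenecks. It has full row rank, and we fix a right inverse $\Xi^\dagger$. Let $\mathsf X(w)$ be the set of minimizers of $\langle c,x\rangle$ subject to $\Xi x=w$ and $x\ge0$.

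We use Hoffman's bound [10]. For each matrix $M$ there is a constant $\kappa$ such that, for all $x$ and all $r$ for which $\{x':Mx'\le r\}$ is nonempty, the distance from $x$ to this set is at most $\kappa|(Mx-r)^+|$. The optimal value of the program above is Lipschitz in $w$, by duality. Hence $\mathsf X(w)$ is Lipschitz in the Hausdorff metric on $\Xi\mathbb R_+^\ell$.

**Step 1: A stationary reference.** Take a centralized policy with cost at most $\eta^*+1$. The time-averaged laws of its state and action are tight. Any limit point is invariant under the randomized Markov policy defined by its conditional law, and has cost at most $\eta^*+1$ by Fatou's lemma. Let $(X,U)$ be the corresponding stationary process.

Apply Rule S with $\nu=\delta^2$. By Lemma 3.1 and Proposition 3.2,
$$\operatorname{avg}\langle c,\widetilde Q\rangle\le\eta^*+K. \tag{8}$$

Let $\iota(k)$ be the number of bottlenecks idle under $U(k)$. The next lemma shows that this idleness can be reproduced at any fixed positive rate with a bounded mean backlog.

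**Lemma 4.1** *For a constant $a>0$, let $P(0)=0$ and $P(k+1)=(P(k)+\iota(k)-a)^+$. Then $\operatorname{avg}P\le K$.*

*Proof.* The total workload $S=\langle\mathbf 1,\Xi X\rangle\ge0$ has drift $\iota-n_b\delta$. Let $M$ be its martingale part. For the convex function with $f'(x)=\min(x,r)$, stationarity gives
$$0=\mathsf E[f(S(1))-f(S(0))]\ge\mathsf E[f'(S(0))(\iota(0)-n_b\delta)].$$
Letting $r\to\infty$, we obtain $\mathsf E[S\iota]\le n_b\delta\,\mathsf ES\le K$.

Since $P(k)=\max_{k'\le k}\sum_{k'\le l<k}(\iota(l)-a)$, we have
$$P(k)\le S(k)+\max_{k'\le k}\big[M(k')-M(k)-(a-n_b\delta)(k-k')\big].$$
The last maximum has bounded mean by Azuma's inequality, so $\mathsf E[P(k)\iota(k)]\le K$. Now sum the inequality $P(k+1)^2\le P(k)^2+2P(k)(\iota(k)-a)+K$. ∎

**Step 2: Coupling to the real network.** Put $W(n)=\Xi\widetilde Q(nm)$, and draw $X(0)$ from the seed. The stations keep a *ledger*
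$$\Lambda(n)=\Lambda(0)+R(nm)+\nu nm\mathbf 1,\qquad \Lambda(0)\in\mathsf X(W(0)).$$

For a bottleneck $s$ and a given slot, let $d_s=-\langle\xi^s,e\rangle$, where $e$ is the record of its planned activity. If the plan idles $s$, let $e$ be an extra substitute for a fixed activity of $s$, which does not enter $R$. Define
$$N(n)=\sum_{\text{slots of round }n}(\Xi A-d)+\nu m\,\Xi\mathbf 1 .$$
By A4, the conditional law of $N(n)$ given the past is always the same. The same formula, applied to $(\widetilde A,\widetilde B,V)$, defines a variable $\widetilde N(n)$ that has this law given the virtual past.

Generate round $n$ of the virtual network from the seed, using its conditional law given its past and given $\widetilde N(n)=N(n)$. The virtual network then has its correct law. Also,
$$W(n)=W(n-1)+N(n)+I(n),\qquad \Xi\Lambda(n)=\Xi\Lambda(n-1)+N(n)+\hat I(n). \tag{9}$$
Here $I_s(n)\ge0$ and $\hat I_s(n)\ge0$ are the sums of $d_s$ over the idle slots of $V$ and of the real plan, respectively. Rule S only adds work, so $|I(n)|$ is at most $K$ times the sum of $\iota$ over round $n$.

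A station's packet lists its totals for the round of arrivals, records and extra substitutes. This takes $O(\log m)$ bits. The packets of rounds $1,\dots,n$, together with the seed, determine $\Lambda(n)$ and $W(n)$.

**Step 3: The plan.** The plan defined below idles bottleneck $s$ in round $n+1$ only if $(\Xi\Lambda(n))_s<W_s(n)$. By (9) and induction, $\Xi\Lambda\le W+Km\mathbf 1$ at all times. Hence $|\Xi^\dagger(\Xi\Lambda-W)^+|\le K_0m$ for a constant $K_0$.

Write $\Lambda=\Lambda(n)$ and $W=W(n)$, and let $x^*$ be the point of $\mathsf X(W)$ nearest to $\Lambda$. Define
$$\mathsf P=\{x:\ x\ge-K_0m\mathbf 1,\ \ \Xi\Lambda\le\Xi x\le W\vee\Xi\Lambda\},\qquad y=x^*+\Xi^\dagger(\Xi\Lambda-W)^+ .$$
Then $y\in\mathsf P$. Let $x$ be the point of $\mathsf P$ nearest to $\Lambda$.

> **Plan for round $n+1$** Fix a small constant $\epsilon>0$.
>
> (a) If $|x-\Lambda|>\epsilon m$, let $v$ be the step of length $\epsilon m$ from $\Lambda$ towards $x$.
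>
> (b) Otherwise, let $\Lambda+v$ be the point reached by moving from $x$ towards $y$ for a distance $\min(6\epsilon m,|y-x|)$.
>
> Give $z_j$ slots to activity $j$, where $z$ is an integer vector within distance $K$ of $m\zeta^*+B^{-1}v$, and $(Cz)_s=m-\lfloor(\Xi v)_s\rfloor$ at each bottleneck.

In both cases $\Lambda+v$ lies between $\Lambda$ and a point of $\mathsf P$. So $0\le\Xi v\le(W-\Xi\Lambda)^+$, which gives the property of idleness used above. The rounding is possible because the unrounded allocation at bottleneck $s$ totals $m-(\Xi v)_s$.

Also $|v|\le7\epsilon m$. For small $\epsilon$ and large $K_4$ we therefore have $z_j\ge\sigma$ for all $j$, and $(Cz)_s\le m-\sigma$ at each station that is not a bottleneck. The signalling slots can be counted towards $z$, and the rest of $z$ fits into the remaining $m-\sigma$ slots, in a fixed order. Signalling thus takes no planned capacity from a bottleneck.

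The choice of $z$ gives $\Lambda(n+1)=\Lambda(n)+v+\varepsilon(n+1)$. Each of $\varepsilon(n+1)$ and $N(n+1)$ is a sum of $m$ bounded martingale differences and a term of size $O(1+\delta m)$.

Fix a small constant $\epsilon'>0$. Enlarge $w_n$ so that it also equals one when $|\varepsilon(n)|+|N(n)|>\epsilon'm$. Inequality (7) remains true. For large $K_4$, the conditional probability that $w_n=1$ is at most $2\delta^8$. We define $H_n$ with $\gamma=\nu/K_5$ for a large constant $K_5$, so that (3) holds.

**Step 4: The ledger stays nearly nonnegative and nearly optimal.** Let $F(x)=|(x+K_0m\mathbf 1)^-|$, a convex and 1-Lipschitz function. The point $\Lambda$ satisfies the workload constraints of $\mathsf P$, so Hoffman's bound gives $|x-\Lambda|\le\kappa F(\Lambda)$. The constant $\kappa$ does not depend on $W$ or $\Lambda$. A small violation of positivity can therefore be repaired by a small step, however far the reference has moved.

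In case (a), convexity gives $F(\Lambda+v)\le F(\Lambda)-\epsilon m/\kappa$. In case (b), $F(\Lambda+v)=0$. Therefore
$$F(\Lambda(n+1))\le\big(F(\Lambda(n))-\epsilon m/\kappa\big)^++\epsilon'm+Kmw_{n+1}.$$
If $\epsilon'\le\epsilon/(2\kappa)$, induction gives $F(\Lambda(n))\le\epsilon'm+KmH_n$. Thus
$$-\Lambda_i(n)\le Km(1+H_n). \tag{10}$$

Next let $\Psi=\operatorname{dist}(\Lambda,\mathsf X(W))+3\kappa F(\Lambda)$. We claim that replacing $\Lambda$ by $\Lambda+v$ leaves a value of at most $\max(\Psi-2\epsilon m,\,3K_0m)$.

In case (a) the first term grows by at most $\epsilon m$, and the second falls by at least $3\epsilon m$.

In case (b) the second term vanishes. Put $r=|x-x^*|\le|\Lambda-x^*|+\epsilon m$, and write $\Lambda+v=x+\lambda(y-x)$. Then
$$|\Lambda+v-x^*|\le r-\lambda(r-K_0m).$$
This is at most $3K_0m$ if $\lambda=1$ or $r\le3K_0m$. Otherwise $|y-x|\le r+K_0m\le2(r-K_0m)$, and the right-hand side is at most $r-3\epsilon m$. The claim follows.

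The increments of round $n+1$ then add at most $K(|\varepsilon|+|N|+|I|)$ to $\Psi$, by (9) and the Lipschitz property of $\mathsf X$. For small $\epsilon'$ we obtain
$$\Psi(n+1)\le\max(\Psi(n)-\epsilon m,\,Km)+K|I(n+1)|+Kmw_{n+1}.$$
Iterate from $\Psi(0)=0$, and set half of the drift $\epsilon m$ against each of the last two terms. With a suitable constant $a$ in Lemma 4.1, this gives $\Psi(n)\le K(m+P(nm)+mH_n)$. Points of $\mathsf X(W(n))$ cost no more than $\widetilde Q(nm)$, so
$$\langle c,\Lambda(n)\rangle\le\langle c,\widetilde Q(nm)\rangle+K(m+P(nm)+mH_n). \tag{11}$$

**Step 5: Return to the real buffers.** Let $nm\le t<(n+1)m$. Lemma 3.3 and (7) give
$$Q_i(t)\le Km(1+H_n)+\max_{n'\le n}\big[\Lambda_i(n)-\Lambda_i(n')+(K\gamma-\nu)m(n-n')\big].$$
Apply (10) at $n'$, together with $H_{n'}\le H_n+\gamma(n-n')$. For large $K_5$ the coefficient of $n-n'$ is negative, and so
$$Q_i(t)\le\Lambda_i(n)+Km(1+H_n).$$

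The processes $\widetilde Q$ and $P$ have bounded increments, so sampling them at multiples of $m$ changes their averages by at most $Km$. Combining (3), (8), (11) and Lemma 4.1, we find that the policy has cost at most $\eta^*+Km$. This proves Theorem 2.1. ∎

## 5 Translation of a general policy

Without A4 the noise in the workload depends on the actions taken. We now follow the virtual network slot by slot, and match the noise separately for each activity.

A round consists of $\sigma$ signalling slots, which are left out of $R$, followed by $m\le\delta^{-3}$ *working slots*. The plan in the $k$th working slot is $V(k)$. Throughout this section $\gamma\ge\delta^2/K$.

### 5.1 Recycling the noise

With each activity associate the sequence of its records, and with each buffer the sequence of its exogenous arrivals in working slots. Call these sequences *stacks*, and extend any finite one by independent draws. Each entry is a fresh draw, so the stacks are independent i.i.d. sequences. Divide them into blocks of $m$ entries.

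For each stack $(e_r)$ build a virtual stack $(\tilde e_r)$ from the seed. Its first three blocks are drawn freely. Block $l+3$ is drawn from the conditional law of a block, given that its sum equals the sum of real block $l$. The virtual stacks are again independent and i.i.d.

The virtual network takes its arrivals, and the columns used by $V(k)$, from the next unused entries of these stacks. Its other columns come from the seed. It therefore has its correct law.

A station's packet gives the sums of the blocks completed in the round, for its own activities and for the buffers it observes. Each stack completes at most one block per round, so $O(\log 2m)$ bits suffice.

If $z$ entries of a stack have been used by the end of round $n$, then the next two rounds need only virtual blocks up to $\lfloor z/m\rfloor+3$. Hence packets $1,\dots,n$ determine the plan through round $n+2$.

Put $\Delta(z)=\sum_{r\le z}(e_r-\tilde e_r)$. All but a bounded number of blocks cancel, so
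$$|\Delta(z)|\le Km. \tag{12}$$
Usually $\Delta$ is much smaller. Let $z(k)$ be the number of entries used before working slot $k$.

**Lemma 5.1** *For each stack there is a process $G\ge0$ with bounded increments and $\operatorname{avg}G\le K$, such that for all $k'\le k$,*
$$|\Delta(z(k))-\Delta(z(k'))|\le K\big(\sqrt{mL}+G(k)+\gamma(k-k')\big).$$

*Proof.* For $l\ge-2$, let $w_l'$ indicate that some centered partial sum exceeds $h=K\sqrt{mL}$ in norm, either in virtual block $l+3$ or, if $l\ge1$, in real block $l$. These indicators are independent. Each has mean at most $\delta^8$ for a suitable $K$. Let $H_l'$ be defined from them as in Section 3.1, with $\gamma/4$ in place of $\gamma$.

Call the entries of block $l$ *bad* if one of $w'_{l-3},\dots,w'_l$ equals one. Let $\Delta_0$ be the centered sum of the first three virtual blocks. If block $l$ is not bad, then cancellation leaves $|\Delta(z)+\Delta_0|\le5h$ for $(l-1)m\le z\le lm$. An increment of $\Delta$ is therefore at most $10h$, plus $K$ times the number of bad entries that it spans.

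Let $\chi_k$ indicate that working slot $k$ uses a bad entry. Define $G(0)=0$ and $G(k+1)=(G(k)+\chi_k-\gamma)^+$. This gives the stated inequality. Squaring the recursion gives
$$2\gamma\sum_{k<T}G(k)\le\gamma^2T+\sum_{k<T}\chi_k(2G(k)+1).$$

At most one entry is used per slot. So if slot $k$ uses an entry of block $l$, then $G(k)\le Km(1+H'_{l-4})$. The variable $H'_{l-4}$ is independent of whether block $l$ is bad. Summing over the first $\lceil T/m\rceil$ blocks and using (3), we obtain $\operatorname{avg}G\le\gamma+Km\delta^8/\gamma\le K$. ∎

### 5.2 Proof of Theorem 2.2

Let $X$ follow a policy that uses the observations of ancestors and has cost at most $\eta^{\rm up}+1$. This cost is at most $K/\delta$ by Lemma 3.1. Use Rule S for a scheduling network and Rule G otherwise.

Each station can compute its own plan from the packets of its ancestors. This is immediate in the strongly connected case. In the scheduling case, note that a buffer observed by an ancestor of $s$ is changed only by its exogenous arrivals and by activities of ancestors of $s$. Station $s$ can therefore simulate $X$ and $Y$ on these buffers, together with $U$ and $V$ at its ancestors. So Proposition 3.4 applies.

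Choose
$$m=\lceil L^{1/3}\delta^{-4/3}\rceil,\qquad\gamma=\sigma/m,\qquad\nu=K_6\gamma,$$
where $K_6$ is a large constant. Then $\nu/\delta\to0$ as $\delta\to0$.

Let $t'\le t$ be times preceded by $k'$ and $k$ working slots, with $t$ in round $n$. Write $\bar G$ for the sum of $G$ over all stacks. By (4) and Lemma 5.1,
$$R_i(t)-R_i(t')\le\widetilde Q_i(k)+K\big(\sqrt{mL}+\bar G(k)\big)+(K\gamma-\nu)(k-k'). \tag{13}$$

The interval $[t',t]$ meets at most $2+(k-k')/m$ rounds. By (7), it contains at most $K(\sigma+\gamma(k-k')+mH_n)$ irregular slots. For large $K_6$, Lemma 3.3 now gives
$$Q_i(t)\le\widetilde Q_i(k)+K\big(\sqrt{mL}+\sigma+\bar G(k)+mH_n\big).$$

In averaging over $t$, the first value of $k$ in each round is counted $\sigma$ extra times. Since $\widetilde Q$ and $\bar G$ vary by at most $Km$ within a round, this changes their averages by at most $K\sigma$. From (3) and Proposition 3.2,
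$$\eta^{\rm loc}\le\eta^{\rm up}+K\big(\sqrt{mL}+L+L/(m\delta^2)\big)\le\eta^{\rm up}+K(L/\delta)^{2/3}.\qquad∎$$

### 5.3 Proof of Theorem 2.3

Let $X$ follow a centralized policy with cost at most $\eta^*+1$. Use Rule G with $\nu=\delta^2$ and $\gamma=\nu/K_6$, and take $\sigma=0$.

Choose $m\le K\tau\log(2\tau)$ so that a packet can be broadcast within one round. Packet $n$ is sent during round $n+1$, and is first needed in round $n+2$. Every slot is therefore regular.

Lemma 3.3 and (13) give $Q_i(k)\le\widetilde Q_i(k)+K(\sqrt{mL}+\bar G(k))$. Using (12) in place of Lemma 5.1 gives $Q_i(k)\le\widetilde Q_i(k)+Km$. Since $\operatorname{avg}|Y|\le K$ and $\sqrt{mL}\le KL\sqrt\tau$, both bounds of the theorem follow. ∎

## 6 Lower bounds

We now prove Theorem 2.4. Station $i$ serves and observes buffer $i$, for $i=1,2$. Arrivals to buffer 1 are Bernoulli with mean $\rho/3$. In a busy slot, Station 1 moves one job to buffer 2.

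In a busy slot at Station 2, a job exits with probability $\frac13$, a job returns to buffer 1 with probability $r$, and otherwise nothing happens. We take $r=\frac13$ for part (i) and $r=0$ for part (ii). The cost is $Q_1+2Q_2$. Station 2 is the only bottleneck, with $\xi^2=(3,3)$, and A1–A4 hold.

Let $S(k)$ indicate a potential exit, and let $\iota(k)$ indicate that Station 2 idles. Define $\widehat W(0)=0$ and
$$\widehat W(k+1)=\widehat W(k)+A_1(k+1)-S(k+1)\mathbb I\{\widehat W(k)>0\}.$$
This birth-death chain has a finite stationary mean $\hat\eta$, and a geometric tail with ratio $2\rho/(3-\rho)$.

The excess $D=Q_1+Q_2-\widehat W$ is nonnegative. While $\widehat W>0$ its increment is $S(k+1)\iota(k)$. The cost of any policy is $\hat\eta+g$, where $g=\operatorname{avg}(D+Q_2)$.

**Central control.** Let Station 2 work whenever $Q_2\ge1$, and let Station 1 work whenever $Q_1\ge1$ and $Q_2\le1$. Then $Q_2\le2$. If $Q_2(k)=0$ then buffer 1 was empty in the previous slot, so $Q_1(k)\le2$. Hence $D\le2$, and $\eta^*\le\hat\eta+4$.

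It remains to bound $g$ from below under restricted information. We may assume that $g<\infty$.

**Proof of (i).** Put $\iota'(k)=\iota(k)\mathbb I\{\widehat W(k)\ge1/\delta\}$ and $n_0=\lfloor\epsilon\delta^{-2}\rfloor$, for a small constant $\epsilon$. Suppose that $\iota'(k)=1$. By Kolmogorov's inequality, with conditional probability at least $\frac16$ we have $S(k+1)=1$ and $\widehat W>0$ on $[k,k+n_0]$. Each such lost exit adds one to $D$ for $n_0$ slots. Thus
$$\operatorname{avg}\iota'\le K\delta^2g.$$
Similarly, there is a constant $p>0$ such that, for all large $t$, the probability that $\widehat W\ge1/\delta$ throughout $[t,t+n_0]$ is at least $p$.

Fix $n\le n_0$. Condition on the seed, the history at time $t$, and the arrivals and potential returns of the next $n$ slots. On the event that Station 2 works throughout these slots, the conditioning determines all that Station 1 sees. On this event,
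$$Q_2(t+n)=\phi-\sum_{k=t+1}^{t+n}S(k),$$
where $\phi$ is a function of the conditioning variables.

The sum is conditionally binomial with parameter $\frac12$, with one trial for each slot that has no potential return. So, for $x\ge1$, the probability that Station 2 works throughout and $Q_2(t+n)\le x$ is at most $Kx/\sqrt n$. Averaging over $t$ and using Markov's inequality, we obtain
$$p\le Kn\delta^2g+Kx/\sqrt n+g/x.$$
Take $n=\lceil\delta^{-4/3}\rceil$, and let $x$ be a small multiple of $\sqrt n$. Then $g\ge\delta^{-2/3}/K$.

**Proof of (ii).** Finite cost and bounded increments imply that $\mathsf E|Q(T)|/T\to0$. Flow balance then gives $\operatorname{avg}\iota=\delta$.

If $n\le\tau/2$, then at least half of the windows $(t,t+n)$ contain no broadcast. In such a window, the actions of Station 1 are determined by the seed, the history at $t$, and the arrivals. The formula above for $Q_2(t+n)$ then holds up to an error of at most $\sum_{t\le k<t+n}\iota(k)$, and the sum of the $S(k)$ is binomial with parameters $(n,\frac13)$. Hence, for $x\ge1$,
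$$\tfrac12\le Kx/\sqrt n+g/x+\delta n/x.$$

Let $x$ be a small multiple of $\sqrt n$, and then let $n$ be a small multiple of $\min(\tau,\delta^{-2})$. This gives $g\ge\sqrt n/K$ once $n$ exceeds a constant. Smaller values of $\tau$ are covered by the additive constant in the statement. The case $\tau=\infty$ gives the bound on $\eta^{\rm loc}$. ∎

## 7 Conclusions and Future Research

In a strongly connected network of the form (1), centralized information has no first-order value in heavy traffic. For scheduling networks with homogeneous multiclass bottlenecks its value is at most logarithmic. In a scheduling network, a first-order loss can arise only from information that has no path to the station that needs it.

Several questions are left unanswered:

- Does Theorem 2.1 hold without A4? For such networks we have proved only the bound of Theorem 2.2.
- Is the logarithm in Theorem 2.1 necessary? We have no matching lower bound.
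- Does Theorem 2.2 extend to networks with dynamic routing that are not strongly connected?
- How much memory do the stations need, and can the common clock and seed be removed?
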